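\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\EVT}{\mathrm{EVT}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Sub}{\mathrm{Sub}}
\DeclareMathOperator{\MLP}{MLP}
\DeclareMathOperator{\Norm}{Norm}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
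\newcolumntype{Z}{>{\raggedright\arraybackslash}X}
\setlist{leftmargin=*,topsep=2pt,itemsep=1pt}

\title{One Continuous Code: A Short Proof of\\Relative Universality for StrikeTwice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
StrikeTwice encodes a graph once with an Edge--Vertex Transformer (EVT) and answers each path query with a second EVT. Guichaoua and Laine proved that, on compact sets, these normalized networks approximate exactly the continuous predictions determined by the stable \(2\)-FWL colors along the path. They also proved the analogous statement for a single EVT. We give a short, self-contained proof of both theorems at full strength. It rests on one observation: attention can read a normalized token up to a positive factor, and positive factors preserve linear independence. Averages of monomial features therefore lose no information under LayerNorm or RMSNorm. This yields one continuous code for the stable colors of all graphs of bounded size, and every admissible target factors through that code. The argument needs no simulation of unnormalized attention, no parallel compilation of separating networks, and no Stone--Weierstrass or partition-of-unity step. It also shows that one path layer suffices, and that only the MLPs have to change with the target, the domain and the accuracy.
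\end{abstract}

\section{Introduction}

When many path queries concern the same graph, it is economical to encode the graph once and let each query read only the states along its path. Such a model cannot compute every function of the graph and the path. \citet{gl2026} determined exactly what it can approximate when both stages are Edge--Vertex Transformers (EVT), an architecture they call StrikeTwice. The answer is expressed through the stable colors of two-dimensional folklore Weisfeiler--Leman refinement (\(2\)-FWL). Their theorems allow real-valued features, pre-normalization, GELU activations, joint vertex and pair outputs, and parameters shared across sizes.

In this article, we reprove these theorems by a shorter route. Two questions guide the argument. Can one encoding of the colors serve all inputs at once? Does normalization have to be undone before attention can aggregate that encoding? The answers are yes and no, respectively, and they remove most steps of the original proof.

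\paragraph{Triangular attention and expressivity.}
EVT builds on the Edge Transformer \citep{bergen2021}, whose distinguishing power at a fixed size is that of \(2\)-FWL \citep{muller2024}. The only earlier proof that we know of the two theorems is in Appendix~J of \citet{gl2026}. It first separates finite sets of inputs with unnormalized ReLU networks. It then runs many such networks in parallel and passes to compact sets, using Stone--Weierstrass as in \citet{azizian2021} for EVT and a partition of unity for StrikeTwice. A simulation theorem finally restores normalization and GELU. We keep four elementary devices from that proof: the reversal and stabilization of colors, constant reference coordinates in each token, the recovery of the graph size from the diagonal, and a broadcast of position-tagged pair states.

\paragraph{Continuous codes for multisets.}
Encoding a multiset by power sums, and factoring a target through a separating map, are standard methods \citep{zaheer2017,dym2022}. \citet{maron2019} implement a \(2\)-FWL round by monomial features followed by matrix products, and our code is a normalized version of theirs. \citet{hordan2024} obtain much narrower codes for that unnormalized architecture at a fixed size. The property of monomials that we use is that they send boundedly many distinct points to linearly independent vectors. Maps with this property are known as \(k\)-regular maps \citep{borsuk1957,blz2016}. Our upper bound writes each layer as nested sums, in the manner of \citet{geerts2022}.

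\paragraph{Normalization in approximation proofs.}
The closest treatment of normalization is that of \citet{heo2026}, who prove universality of a pre-LayerNorm Transformer on bounded multisets in the plane. They use moments and uniform attention, and their feed-forward blocks invert LayerNorm on tokens with a fixed coordinate. We use the same inversion in the MLPs. \citet{gl2026} note that it involves a ratio, which a linear attention projection cannot compute, and they introduce large anchors for that reason. In our proof, attention never needs the ratio.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A color code computed by normalized attention.}
One explicit recursion gives a continuous vector that determines the stable color of a pair, on all graphs of bounded size (Proposition~\ref{prop:code}).
\item \textbf{Short proofs of both characterizations.}
The closure equalities follow by reading the target from this code, and the kernel equalities are their two-point cases (Theorems~\ref{thm:evt} and~\ref{thm:st}). We cite only the Tietze extension theorem and the approximation theorem for one-hidden-layer MLPs. The original proof uses both as well.
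\item \textbf{A fixed architecture.}
Depths, state widths and attention parameters can be chosen before the domain, target and accuracy. The path processor has one layer and one active head.
\end{enumerate}

\section{EVT and StrikeTwice Models}
\label{sec:models}

We restate the models of \citet{gl2026}.

\paragraph{Graphs and paths.}
Fix bounds \(N,K\geq1\) and positive input and output widths. A graph \(G=(X,Y)\) of size \(1\leq n\leq N\) has a real vector \(x_i\) for each \(i\in[n]\) and a real vector \(y_{ij}\) for each \((i,j)\in[n]^2\). A path is any \(P=(p_1,\ldots,p_k)\in[n]^k\) with \(1\leq k\leq K\). The space \(\mathcal G\) of graphs and the space \(\mathcal D\) of inputs \((G,P)\) are finite disjoint unions of Euclidean spaces, indexed by \(n\) and by \((n,P)\). We write \(\delta_{ij}=\one_{\{i=j\}}\) and read tuples of vectors as concatenations.

\paragraph{Normalization.}
For a token \(z\in\R^d\) and a fixed stabilizer \(\eta>0\), set
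\[
 \bar z=\Norm(z)=\gamma\odot w(z)\bigl(z-\mu(z)\one\bigr)+\kappa,
 \qquad
 w(z)=\bigl(d^{-1}\|z-\mu(z)\one\|^2+\eta\bigr)^{-1/2}.
\]
For LayerNorm, \(\mu(z)\) is the mean of the coordinates, and \(\gamma,\kappa\) are learned. For RMSNorm, \(\mu=0\) and \(\kappa=0\). Either choice may be fixed throughout. In both cases \(w\) is continuous and positive.

\paragraph{The Edge--Vertex Transformer.}
An EVT updates vertex states \(x_i\) and pair states \(y_{ij}\) without changing their widths. An ordinary attention head with receiver \(z\) and sources \(z^{(b)}\) returns
\[
 \sum_b\softmax_b\!\bigl(\langle W_Q\bar z,W_K\bar z^{(b)}\rangle/\sqrt{d_a}\bigr)\,W_V\bar z^{(b)},
\]
where \(d_a\) is the query width. Put \(y^{\rightarrow}_{ij}=y_{ij}\) and \(y^{\leftarrow}_{ij}=y_{ji}\). A triangular head with orientation \((\alpha,\beta)\in\{\rightarrow,\leftarrow\}^2\) returns, at \((i,j)\),
\[
 \sum_{u=1}^n\softmax_u\!\bigl(\langle W_Q\bar y^\alpha_{iu},W_K\bar y^\beta_{uj}\rangle/\sqrt{d_a}\bigr)\,
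 \bigl(W_L\bar y^\alpha_{iu}\odot W_R\bar y^\beta_{uj}\bigr).
\]
An attention branch concatenates its heads, applies a matrix \(W_O\), and adds the result to the receiver. An \emph{aligned sublayer} adds
\[
 \MLP_\X\bigl(\Norm(x_i,y_{ii})\bigr)\ \text{ to }x_i,
 \qquad
 \MLP_\Y\bigl(\Norm(y_{ij},x_i,x_j,\delta_{ij})\bigr)\ \text{ to }y_{ij}.
\]
Each MLP has biases and one hidden GELU layer. One EVT layer consists of four sublayers, each of which updates the two streams simultaneously:
\begin{enumerate}[label=(\roman*)]
\item self-attention among vertices, and triangular attention among pairs;
\item an aligned sublayer;
\item pair-to-vertex attention, in which each vertex reads all pairs, and vertex-to-pair attention, in which each pair reads all vertices;
\item another aligned sublayer.
\end{enumerate}
Every branch has its own parameters, shared over indices and sizes, and can be switched off by a zero output map. The family \(\mathcal H_\EVT\) consists of the maps \(\Aff\circ\EVT\circ\Aff\) on \(\mathcal G\). Each occurrence of \(\Aff\) applies one affine map to all vertex tokens and another to all pair tokens. Depths, widths and head counts are arbitrary.

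\paragraph{StrikeTwice.}
Let \(\phi(s)\in\R^K\) be the one-hot code of position \(s\). Selection along \(P\) is
\[
 \Sub_P(X,Y)=\Bigl(\bigl(x_{p_s},\phi(s)\bigr)_{s},\
 \bigl(y_{p_sp_t},\phi(s),\phi(t),\delta_{p_sp_t}\bigr)_{s,t}\Bigr).
\]
The family \(\mathcal H_\ST\) consists of the maps
\[
 (G,P)\longmapsto
 \bigl(\Aff\circ\EVT\circ\Aff\circ\Sub_P\circ\EVT\circ\Aff\bigr)(G)
\]
on \(\mathcal D\), with independent parameters in all blocks. The middle affine map is called the \emph{bridge}. The second EVT acts on the index set \([k]\), so the outputs are indexed by positions and ordered pairs of positions.

\section{Expressivity through a Single Code}

\subsection{Colors, kernels and uniform approximation}

The colors of a graph are the formal objects
\[
 c^0_{ij}=(y_{ij},y_{ji},x_i,x_j,\delta_{ij}),\qquad
 c^{r+1}_{ij}=\bigl(c^r_{ij},\ms{(c^r_{iu},c^r_{uj}):u\in[n]}\bigr),
\]
where double braces denote a multiset. Put \(R=2N^2\) and \(c^\star=c^R\). The profile \(\Psi_\EVT\) has vertex entries \(c^\star_{ii}\) and pair entries \(c^\star_{ij}\). The path profile is
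\[
 \Psi_\ST(G,P)=\bigl(n,k,(c^\star_{p_sp_t})_{s,t\in[k]}\bigr).
\]

The kernel \(\ker(a)\) of a map is the set of pairs of arguments at which it takes equal values. We say that \(a\) \emph{determines} \(b\) if \(\ker(a)\subseteq\ker(b)\). For indexed quantities, the graph, its size and the indices all vary. Thus \(a_{ij}\) determines \(b_{ij}\) if \(a_{ij}(G)=a_{i'j'}(G')\) implies \(b_{ij}(G)=b_{i'j'}(G')\). For a graph prediction \(f=(f_\X,f_\Y)\), let \(\ker^\eq(f)\) consist of the two kernels of \((G;i)\mapsto f_\X(G)_i\) and \((G;i,j)\mapsto f_\Y(G)_{ij}\), with inclusions read componentwise. The symbols \(\Ker\) and \(\Ker^\eq\) denote intersections of kernels over a family.

For a compact input set \(S\), let \(\mathcal C(S)\) be the continuous maps with the prescribed output shapes. Closures refer to the supremum over \(S\) of the joint Frobenius norm of the two output arrays. The compatible targets are
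\begin{align*}
 \mathcal C^\eq_{\Psi_\EVT}(S)&=\{f\in\mathcal C(S):\ker^\eq(\Psi_\EVT|_S)\subseteq\ker^\eq(f)\},\\
 \mathcal C_{\Psi_\ST}(S)&=\{f\in\mathcal C(S):\ker(\Psi_\ST|_S)\subseteq\ker(f)\}.
\end{align*}
The displayed equalities in the next two theorems are Theorems~1 and~3 of \citet{gl2026}. The statements about the approximants come from the new proof.

\subsection{Expressivity of EVT}

\begin{theorem}[EVT]
\label{thm:evt}
With either normalization, and for every compact \(S\subseteq\mathcal G\),
\[
 \Ker^\eq(\mathcal H_\EVT)=\ker^\eq(\Psi_\EVT),
 \qquad
 \overline{\mathcal H_\EVT|_S}=\mathcal C^\eq_{\Psi_\EVT}(S).
\]
The approximants can be taken to have \(2N^2+2\) layers, each with at most one active head. Only their MLPs depend on \(S\), the target and the accuracy.
\end{theorem}

\begin{proof}[Proof sketch]
Every sublayer is built from pointwise maps, reversal of pairs, and sums over an intermediate vertex. Hence the stable colors determine all states.

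Conversely, let each pair store the monomials of its current code. After normalization, a value projection reads them up to a positive factor. The vectors read from boundedly many distinct codes are still linearly independent, so one uniform triangular head records the multiset needed for a refinement round. Iteration gives a continuous code that determines \(c^\star\). By compactness, any compatible target is a continuous function of this code, and it remains to approximate the pointwise maps by MLPs. Appendix~\ref{app:proofs} gives the complete proof.
\end{proof}

\subsection{Expressivity of StrikeTwice}

\begin{theorem}[StrikeTwice]
\label{thm:st}
With either normalization, and for every compact \(S\subseteq\mathcal D\),
\[
 \Ker(\mathcal H_\ST)=\ker(\Psi_\ST),
 \qquad
 \overline{\mathcal H_\ST|_S}=\mathcal C_{\Psi_\ST}(S).
\]
The approximants can be taken to have \(2N^2+2\) graph layers and one path layer, each with at most one active head. Only their MLPs depend on \(S\), the target and the accuracy.
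\end{theorem}

\begin{proof}[Proof sketch]
The profile determines the selected states and therefore the output. Conversely, compute the same code at the graph stage and tag each selected pair with its two positions. A uniform pair-to-vertex head averages the rescaled monomials of these tagged codes. By linear independence, this one average determines the whole profile. The last aligned sublayer then writes both output arrays. The complete proof is in Appendix~\ref{app:theorems}.
\end{proof}

\begin{remark}[Path-stage operations]
The only active path head is pair-to-vertex. We thus recover the observation of \citet{gl2026} that triangular attention can be removed from the path stage. The proof uses only the injectivity of \(\phi\), so it applies to any injective position code.
\end{remark}

\subsection{Comparison with the original proof}

Table~\ref{tab:comparison} lists what replaces each step of the original argument. Both proofs use an intermediate class of networks. Ours already has the attention of the final model, including its normalization, and differs from that model only in its pointwise maps.

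\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs.}
\label{tab:comparison}
\begin{tabularx}{\linewidth}{@{}lZZ@{}}
\toprule
Step & \citet{gl2026} & This article\\
\midrule
Encoding colors & Basis codes interpolated on each finite input set & One continuous recursion, \eqref{eq:code}\\
\addlinespace
Normalization & Simulation of unnormalized networks, with large anchors and error estimates & The exact identities \eqref{eq:norm}\\
\addlinespace
Compact domains & Parallel compilation, then Stone--Weierstrass or a finite cover and a partition of unity & Factorization through the code, Lemma~\ref{lem:factor}\\
\addlinespace
Path stage & Two refinement rounds, binary gates, a broadcast, and packing of pair outputs into rows & One average, \eqref{eq:broadcast}\\
\addlinespace
Kernel equalities & Construction and simulation of separators & Two-point case of approximation\\
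\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion and Open Questions}

Relative universality of EVT and StrikeTwice follows from a single continuous color code. Normalized attention can compute this code because it needs only linear independence, which survives the rescaling of tokens. We have not revisited the results of \citet{gl2026} on path marking, joint cache reading or exact interpolation on finite sets.

The state width in our construction is fixed but impractical, since the code dimension is more than squared in each round. This leaves two quantitative questions. What is the smallest state width that serves all targets? How fast must the MLP widths grow with the accuracy for a regular class of targets?

\appendix
\numberwithin{theorem}{section}

\section{Complete Expressivity Proofs}
\label{app:proofs}

We use two classical results.
\begin{itemize}
\item \emph{Tietze's theorem.} A continuous map from a closed subset of \(\R^d\) to \(\R^q\) extends continuously to \(\R^d\).
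\item \emph{MLP approximation} \citep{leshno1993}. For a continuous nonpolynomial activation, such as GELU, one-hidden-layer MLPs with biases approximate every continuous map \(\R^d\to\R^q\) uniformly on any compact set. By Tietze's theorem, the map need only be given on that set.
\end{itemize}

\subsection{Stable colors determine every state}

\begin{lemma}[Reversal and stability]
\label{lem:colors}
For every \(r\), the color \(c^r_{ij}\) determines \(c^r_{ji}\). The color \(c^\star_{ij}\) determines \(c^0_{ij}\) and the multiset \(\ms{(c^\star_{iu},c^\star_{uj}):u\in[n]}\), hence also \(n\).
\end{lemma}

\begin{proof}
The first claim is clear for \(r=0\). It follows by induction, because \(c^{r+1}_{ji}\) is obtained from \(c^{r+1}_{ij}\) by reversing every round-\(r\) color and swapping the two entries of each pair in the multiset.

Each color contains the preceding ones, so \(c^\star_{ij}\) determines \(c^0_{ij}\). Now fix two graphs and partition the disjoint union of their pairs according to \(c^r\). These partitions become finer with \(r\), and there are at most \(R\) pairs. Thus rounds \(r\) and \(r+1\) give the same partition for some \(r<R\). Each partition is obtained from the previous one by the same rule, so all later partitions coincide. Hence \(c^R_{ij}\) determines \(c^{R+1}_{ij}\), which contains the multiset.
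\end{proof}

\begin{lemma}[Upper bound]
\label{lem:upper}
Apply an affine input map and an EVT to a graph. After the input map and after each sublayer, the color \(c^\star_{ij}\) of the input determines the current states \(x_i\) and \(y_{ij}\).
\end{lemma}

\begin{proof}
Call a function of \((G;i,j)\) \emph{stable} if \(c^\star_{ij}\) determines it. Tuples and pointwise functions of stable functions are stable. By Lemma~\ref{lem:colors}, if \(a_{ij}\) is stable, then so are \(a_{ji}\) and, for any vector-valued \(F\),
\begin{equation}
 \sum_{u=1}^nF(a_{ij},a_{iu},a_{uj}).
 \label{eq:sum}
\end{equation}

The claim holds after the input map. If it holds before a sublayer, then the tuple \(a_{ij}=(y_{ij},y_{ji},x_i,x_j,\delta_{ij})\) of current states is stable. So is \(y_{ii}=\sum_u\delta_{iu}y_{iu}\), which settles aligned sublayers.

Expanding the softmax writes each attention head as a quotient of two sums. For triangular, vertex self-attention and vertex-to-pair heads, both sums have the form \eqref{eq:sum}. For pair-to-vertex heads, they have the form \(\sum_v\sum_uF(x_i,y_{uv})\). The inner sum \(b_{iv}\) is an instance of \eqref{eq:sum} at \((i,v)\). The outer sum is another instance, with \(b\) in place of \(a\).
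\end{proof}

\subsection{Normalization and pointwise maps}

In the constructions, all streams have one width \(D\), all gains \(\gamma\) are \(\one\), and all biases \(\kappa\) are zero. A vector \(v\) is stored as the token
\[
 \tau(v)=(0,1,v,0,\ldots,0)\in\R^D.
\]
Only finitely many kinds of vectors will be stored. Their dimensions depend on \(N\), \(K\) and the input and output widths, but not on \(D\). We fix \(D\) large enough to hold them all.

If a vector \(z\) of any length begins with \((0,1)\), then for either normalization its coordinates satisfy
\begin{equation}
 \bar z_\ell-\bar z_1=w(z)\,z_\ell,
 \qquad\text{and hence}\qquad
 z_\ell=\frac{\bar z_\ell-\bar z_1}{\bar z_2-\bar z_1}.
 \label{eq:norm}
\end{equation}
Attention will use the first identity, and the MLPs will use the second.

\begin{definition}[Ideal network]
An \emph{ideal network} is a model of Section~\ref{sec:models} in which each map \(\MLP\circ\Norm\) is replaced by an arbitrary continuous function. We require that its input map and bridge produce tokens beginning with \((0,1)\), and that all residual increments vanish identically in these two coordinates. Attention is unchanged and remains normalized.
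\end{definition}

An ideal increment can cancel the remaining coordinates of its receiver. An ideal aligned sublayer can therefore \emph{overwrite} the receiver with \(\tau(v)\), where \(v\) is any continuous function of its input.

\begin{lemma}[From ideal networks to GELU networks]
\label{lem:ideal}
On a compact input set \(S\), every ideal network is a uniform limit of models of Section~\ref{sec:models} that differ from it only in their aligned sublayers.
\end{lemma}

\begin{proof}
Let \(F\) be an ideal aligned increment. Its input \(z\) starts with the receiver token, so it begins with \((0,1)\). By \eqref{eq:norm}, \(F(z)\) is a continuous function of \(\bar z\). For each \(m\geq1\), choose a GELU MLP whose first two outputs are zero and which satisfies
\(\|\MLP(\bar z)-F(z)\|<1/m\) for all such \(z\) with \(\|z\|\leq m\).
Replacing every \(F\) in this way gives a model whose tokens still begin with \((0,1)\). On such states, each of its stages converges, uniformly on compact sets, to the corresponding ideal stage, which is continuous.

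This convergence passes to compositions. Suppose that \(A_m\to A\) uniformly on \(S\), that \(T_m\to T\) uniformly on compact sets, and that \(A,T\) are continuous. There are finitely many sizes and paths, so \(A(S)\) and the sets \(A_m(S)\) for large \(m\) lie in one compact set. There \(T_m\to T\) uniformly and \(T\) is uniformly continuous. Hence \(T_m\circ A_m\to T\circ A\) uniformly on \(S\).
\end{proof}

\begin{lemma}[Continuous readout]
\label{lem:factor}
Let \(Z\) be compact, and let \(a:Z\to\R^d\) and \(b:Z\to\R^q\) be continuous. If \(a\) determines \(b\), then \(b=F\circ a\) for a continuous \(F:\R^d\to\R^q\).
\end{lemma}

\begin{proof}
The equation defines \(F\) on the compact set \(a(Z)\). For closed \(C\), the set \(F^{-1}(C)=a(b^{-1}(C))\) is compact, so \(F\) is continuous. Extend it by Tietze's theorem.
\end{proof}

\subsection{A continuous code for stable colors}

Put \(M=\max(N,K^2)\), taking \(K=1\) for Theorem~\ref{thm:evt}. For \(v\in\R^d\), let \(\nu(v)\) list all monomials of degree less than \(2M\) in the coordinates of \(v\). In particular, \(\nu(v)\) contains \(v\). By the first identity in \eqref{eq:norm}, there is a matrix \(\Pi\), independent of \(v\in\R^d\), such that
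\begin{equation}
 e(v):=\Pi\,\Norm\bigl(\tau(\nu(v))\bigr)=w\bigl(\tau(\nu(v))\bigr)\,\nu(v).
 \label{eq:e}
\end{equation}
We use the same symbols \(\nu,\Pi,e\) for each dimension \(d\) that occurs.

\begin{lemma}[Independence survives normalization]
\label{lem:independent}
The map \(e\) sends any set of at most \(2M\) distinct points of \(\R^d\) to linearly independent vectors.
\end{lemma}

\begin{proof}
Fix one of the points, \(v\). For each other point, choose an affine function that vanishes there but not at \(v\). Their product has degree less than \(2M\), so it equals \(\lambda\circ\nu\) for a linear form \(\lambda\). Since \(w>0\), the function \(\lambda\circ e\) is nonzero at \(v\) and zero at all the other points.
\end{proof}

Define continuous functions of the input graph by
\begin{equation}
 h^0_{ij}=(y_{ij},x_i,x_j,\delta_{ij}),
 \qquad
 h^{r+1}_{ij}=\Bigl(\nu(h^r_{ij}),\ \frac1n\sum_{u=1}^ne(h^r_{iu})\otimes e(h^r_{ju})\Bigr)
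 \quad(0\leq r\leq R),
 \label{eq:code}
\end{equation}
and set \(h=h^{R+1}\).

\begin{proposition}[Color code]
\label{prop:code}
On all of \(\mathcal G\), the vector \(h_{ij}\) determines \(c^\star_{ij}\). An ideal encoder with \(R+2\) layers, each with at most one active head, produces the pair states \(\tau(h_{ij})\) without using its last sublayer.
\end{proposition}

\begin{proof}
\textbf{One round.}
We show that \(h^{r+1}_{ij}\) determines
\begin{equation}
 h^r_{ij}\qquad\text{and}\qquad\ms{(h^r_{iu},h^r_{ju}):u\in[n]}.
 \label{eq:round}
\end{equation}
It contains \(h^r_{ij}\). In particular, every code contains its diagonal bit \(\delta_{ij}\).

Take two indexed graphs \((G;i,j)\) and \((G';i',j')\) with the same code \(h^{r+1}\). Let \(U\) and \(V\) be the sets of first and second entries occurring in their two multisets. Each has at most \(2N\) elements. By Lemma~\ref{lem:independent}, the tensors \(e(a)\otimes e(b)\) with \((a,b)\in U\times V\) are linearly independent. The two averages in \eqref{eq:code} agree, so every \((a,b)\) has the same relative frequency in both multisets. The pairs whose first entry has diagonal bit \(1\) have total frequency \(1/n\), since only \(u=i\) contributes. Thus the sizes agree, and so do the multisets.

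\textbf{Colors.}
We show by induction that \(h^{r+1}_{ij}\) determines \(c^r_{ij}\). For \(r=0\), the diagonal bit identifies the element \((h^0_{ii},h^0_{ji})\) in \eqref{eq:round}. This supplies \(y_{ji}\), and \(h^0_{ij}\) supplies the rest of \(c^0_{ij}\). If the claim holds for some \(r<R\), then \(h^{r+2}_{ij}\) determines \(c^r_{ij}\) and \(\ms{(c^r_{iu},c^r_{ju}):u\in[n]}\) by \eqref{eq:round}. Reversing the second entries with Lemma~\ref{lem:colors} gives \(c^{r+1}_{ij}\).

\textbf{The encoder.}
The input map writes \(\tau(x_i)\) and \(\tau(y_{ij})\). In the first layer, sublayer~(ii) overwrites each pair with \(\tau(\nu(h^0_{ij}))\).

Suppose that a layer starts from the pair states \(\tau(\nu(h^r_{ij}))\). Give it one triangular head with orientation \((\rightarrow,\leftarrow)\) and \(W_Q=0\), so that all attention weights are \(1/n\). Index the value coordinates by pairs \((\ell,\ell')\). Let row \((\ell,\ell')\) of \(W_L\) be row \(\ell\) of \(\Pi\), and let the same row of \(W_R\) be row \(\ell'\) of \(\Pi\). By \eqref{eq:e}, the head returns exactly the average in \eqref{eq:code}. The matrix \(W_O\) places it at the start of the zero padding, which gives \(\tau(h^{r+1}_{ij})\). If \(r<R\), sublayer~(ii) then overwrites this token with \(\tau(\nu(h^{r+1}_{ij}))\). All other branches are switched off. The rounds \(r=0,\ldots,R\) take \(R+1\) layers after the first.
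\end{proof}

\subsection{Proofs of the two theorems}
\label{app:theorems}

\begin{proof}[Proof of Theorem~\ref{thm:evt}]
\textbf{Upper bounds.}
By Lemma~\ref{lem:upper}, \(c^\star_{ii}\) determines the output of any model at vertex \(i\), and \(c^\star_{ij}\) determines its output at \((i,j)\). Hence \(\ker^\eq(\Psi_\EVT)\subseteq\Ker^\eq(\mathcal H_\EVT)\). Models are continuous, and uniform limits preserve continuity and equalities between outputs. Thus \(\overline{\mathcal H_\EVT|_S}\subseteq\mathcal C^\eq_{\Psi_\EVT}(S)\).

\textbf{Approximation.}
Let \(f\in\mathcal C^\eq_{\Psi_\EVT}(S)\). The indexed inputs \((G;i)\) and \((G;i,j)\) with \(G\in S\) form two compact sets. On each, the code determines the color, which determines the target. Lemma~\ref{lem:factor} gives continuous maps with
\[
 f_\X(G)_i=F_\X(h_{ii}),\qquad f_\Y(G)_{ij}=F_\Y(h_{ij}).
\]
The last sublayer of the encoder in Proposition~\ref{prop:code} reads \(h_{ii}\) at vertex \(i\) and \(h_{ij}\) at pair \((i,j)\). Let it overwrite these receivers with \(\tau(F_\X(h_{ii}))\) and \(\tau(F_\Y(h_{ij}))\), and let the output map extract the stored vectors. This ideal network equals \(f\) on \(S\). Lemma~\ref{lem:ideal} gives approximants of the stated form.

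\textbf{Separation.}
Take two vertices, or two pairs, with stable colors \(c\neq c'\). On the finite set formed by their graphs, define a target that is \(\one\) at every location of color \(c\) and \(0\) elsewhere. It is continuous and compatible. A model at distance less than \(1/2\) from it separates the two locations. This proves the remaining kernel inclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:st}]
\textbf{Upper bounds.}
By Lemmas~\ref{lem:colors} and~\ref{lem:upper}, the profile determines the encoded states \(x_{p_s},y_{p_sp_t}\) and the bits \(\delta_{p_sp_t}\). It therefore determines the result of \(\Sub_P\) and the output. Hence \(\ker(\Psi_\ST)\subseteq\Ker(\mathcal H_\ST)\). Passing to uniform limits as above gives \(\overline{\mathcal H_\ST|_S}\subseteq\mathcal C_{\Psi_\ST}(S)\).

\textbf{Approximation.}
Let \(f\in\mathcal C_{\Psi_\ST}(S)\). Use the encoder of Proposition~\ref{prop:code}, and let the bridge write the vertex tokens \(\tau(0)\) and the pair tokens \(\tau(g_{st})\), where
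\[
 g_{st}=\bigl(h_{p_sp_t},\phi(s),\phi(t)\bigr).
\]
In the single path layer, switch off sublayer~(i). Sublayer~(ii) overwrites each pair with \(\tau(\nu(g_{st}))\) and leaves the vertices unchanged. Sublayer~(iii) has only a pair-to-vertex head, with \(W_Q=0\) and \(W_V=\Pi\). It turns every vertex token into \(\tau(B)\), where
\begin{equation}
 B=\frac1{k^2}\sum_{s,t=1}^ke(g_{st}).
 \label{eq:broadcast}
\end{equation}

Two inputs involve at most \(2K^2\) points \(g_{st}\) in total. By Lemma~\ref{lem:independent}, \(B\) determines the set \(\{g_{st}:s,t\in[k]\}\). The position tags in this set give \(k\) and the indexed table \((h_{p_sp_t})_{s,t}\). By Proposition~\ref{prop:code} and Lemma~\ref{lem:colors}, the table gives the colors \(c^\star_{p_sp_t}\) and \(n\). Thus \(B\) determines \(\Psi_\ST\).

For \((G,P)\in S\), it follows that \((B,g_{ss})\) determines \(f_\X(G,P)_s\) and that \((B,g_{st})\) determines \(f_\Y(G,P)_{st}\). These indexed inputs form compact sets, so both dependences are continuous by Lemma~\ref{lem:factor}. Sublayer~(iv) reads \((B,g_{ss})\) at position \(s\) and \((B,g_{st})\) at \((s,t)\). It can therefore store both targets, which the output map extracts. This ideal network equals \(f\) on \(S\), and Lemma~\ref{lem:ideal} gives approximants of the stated form.

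\textbf{Separation.}
On a set of two inputs with different profiles, take the target whose entries are all \(0\) at one input and all \(1\) at the other. It is continuous and compatible. A model at distance less than \(1/2\) from it separates the inputs, so \(\Ker(\mathcal H_\ST)\subseteq\ker(\Psi_\ST)\).
\end{proof}

\end{document}
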